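# A short proof of the stability theorems for Cournot duopolies with isoelastic demand and quadratic costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li (arXiv:2203.09972) used symbolic computation to find local stability conditions for five duopoly games with price $1/Q$, costs $c_iq_i^2$ and a gradient-adjusting first firm. We prove all five conditions by hand from a single $2\times2$ matrix, which also covers the linear costs $c_iq_i$. We then prove Li's two stability enhancement statements. Quadratic costs admit a strictly larger interval of stable adjustment speeds than linear costs if $c_1>4$ or $c_2>3$ when the rival is rational, and if $c_1>13$ or $c_2>7$ when the rival is boundedly rational. In the second case the argument gives the optimal constants, about $12.08$ and $6.90$.

## 1 Models

Two firms supply quantities $q_1,q_2>0$ of one good, which sells at the price $1/Q$, where $Q=q_1+q_2$. Firm $i$ has cost $c_iq_i^n$ with $c_i>0$. The exponent $n=2$ describes diseconomies of scale, and $n=1$ is the linear benchmark. The profit $\Pi_i=q_i/Q-c_iq_i^n$ is strictly concave in $q_i$. Put
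$$G_i=q_i\frac{\partial\Pi_i}{\partial q_i}=u-nc_iq_i^n,\qquad u=\frac{q_1q_2}{Q^2}.$$

The models are those of Li [6]. In each of them firm 1 is a *gradient* player with speed $K>0$:
$$q_1(t+1)=q_1(t)+KG_1(q_1(t),q_2(t)).$$

*Rational*, *boundedly rational* and *adaptive* rivals use the best response $R_2$. By concavity, a positive $q_2$ equals $R_2(q_1)$ exactly when $G_2=0$.

A rival using the *local monopolistic approximation* (LMA) chooses the output $z$ that maximizes $z\,[1/Q-(z-q_2)/Q^2]-c_2z^n$. This concave quadratic has slope $G_2/q_2$ at $z=q_2$, so its maximizer is
$$S_2(q_1,q_2)=q_2+\frac{G_2}{2q_2\,(Q^{-2}+(n-1)c_2)}. \tag{1}$$

| Model | Firm 2 | $q_2(t+1)$ |
|---|---|---|
| GR | rational | $R_2(q_1(t+1))$ |
| GB | boundedly rational | $R_2(q_1(t))$ |
| GL | LMA | $S_2(q_1(t),q_2(t))$ |
| GA | adaptive, $0<L<1$ | $(1-L)q_2(t)+LR_2(q_1(t))$ |
| GG | gradient, $K_2>0$ | $q_2(t)+K_2G_2(q_1(t),q_2(t))$ |

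In Model GG we also write $K_1$ for $K$. Throughout,
$$a=\sqrt{c_1},\qquad b=\sqrt{c_2},\qquad r=\sqrt{2ab},\qquad s=c_1+c_2,\qquad p=c_1c_2 .$$

In every model, the positive fixed points are the solutions of $G_1=G_2=0$, that is, of
$$nc_1q_1^n=u=nc_2q_2^n.$$
These equations fix the ratio $q_2/q_1=(c_1/c_2)^{1/n}$. The ratio determines $u$, and then $q_i=(u/(nc_i))^{1/n}$. These values do solve the equations. Hence **each model has exactly one positive equilibrium $E$.** For $n=2$, multiplying the two equations gives $1/Q=r$, so $E=(b,a)/(r(a+b))$.

## 2 Local Stability

As in [6], we call $E$ *locally stable* if all eigenvalues of the Jacobian at $E$ lie in the open unit disc. This implies local asymptotic stability.

The main result of [6] consists of the five stability theorems for quadratic costs (Theorems 1, 3, 4, 5 and 7 there) and the two enhancement statements announced in its abstract (Propositions 1 and 3 there). The theorems are obtained from border polynomials and sample points by the algorithm of Li and Wang [9]. The proofs of the two propositions are omitted.

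Li and Jiang [7] later treated Models GR, GB and GL with resultants and cylindrical algebraic decomposition. They report that Li and Su [8] handled Model GB by substituting the explicit equilibrium into the Jury criterion. That is the earlier approach closest to ours. We have not consulted the text of [8]; as we recall, it compares quadratic with linear costs by symbolic computation.

Our ingredients are classical. Factoring the adjustment speeds out of the Jacobian, and relating gradient adjustment to partial best response, are standard in oligopoly theory [1, 3]. The simplification comes from measuring deviations relative to $E$. The five models and both cost functions then share one computation, and neither elimination nor sample points are needed.

Define, at $E$,
$$d=\frac{q_2-q_1}{Q}\in(-1,1),\qquad \alpha=\frac{Ku}{q_1},\qquad h=\frac{n^2\alpha}{n+d}.$$
By Section 1,
$$\begin{aligned}
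n=2:&\qquad d=\frac{a-b}{a+b},&&\alpha=\frac{Kar}{a+b},&&h=\frac{4Kar}{3a+b};\\
n=1:&\qquad d=\frac{c_1-c_2}{s},&&\alpha=Kc_1,&&h=\frac{Ks}{2}.
\end{aligned}\tag{2}$$

Let $\xi_i=\delta q_i/q_i$ be the relative deviations from $E$. Logarithmic differentiation gives $\delta u=ud\,(\xi_1-\xi_2)$ and $\delta(nc_iq_i^n)=nu\,\xi_i$. Therefore
$$\delta G_1=-u\,[(n-d)\xi_1+d\,\xi_2],\qquad \delta G_2=-u\,[-d\,\xi_1+(n+d)\xi_2].$$
Since $n+d>0$, the implicit function theorem shows that $R_2$ is smooth near the equilibrium, with linearization $\xi_2=d\,\xi_1/(n+d)$. In these coordinates Models GB, GL, GA and GG all have the Jacobian
$$J=\begin{bmatrix}1-\alpha(n-d)&-\alpha d\\[2pt] \ell d/(n+d)&1-\ell\end{bmatrix} \tag{3}$$
for some $\ell>0$. Clearly $\ell=1$ in GB and $\ell=L$ in GA. In GL and GG the rule of firm 2 has the form $q_2\mapsto q_2+fG_2$, with $f$ smooth and positive. Since $G_2(E)=0$, only the value of $f$ at $E$ matters, and
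$$\ell=(n+d)\,fu/q_2. \tag{4}$$

**Lemma 1.** *Put $T=\alpha(n-d)+\ell$ and $D=h\ell$. Both eigenvalues of $J$ lie in the open unit disc if and only if*
$$D<T<2+D/2. \tag{5}$$
*If $n=2$ and $0<\ell\le1$, then (5) implies $h<4$ and is equivalent to*
$$h\Big(1-\frac{d^2}{4-2\ell}\Big)<2. \tag{6}$$

*Proof.* By the Jury criterion [4], the eigenvalues of a real $2\times2$ matrix $J$ lie in the open unit disc exactly when $1-\operatorname{Tr}J+\operatorname{Det}J$, $1+\operatorname{Tr}J+\operatorname{Det}J$ and $1-\operatorname{Det}J$ are positive. The matrix $I-J$ has trace $T$ and determinant $D>0$. So these three numbers are $D$, $4-2T+D$ and $T-D$, which gives (5).

For $n=2$ we have $T=h(1-d^2/4)+\ell$. If $\ell\le1$, the right inequality of (5) rearranges to (6). The bracket in (6) exceeds $1/2$, so (6) implies $h<4$. Then
$$T-D=\ell+h\Big(1-\ell-\frac{d^2}4\Big)>\frac h4\,(4-3\ell-d^2)>0,$$
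so the left inequality of (5) is automatic. ∎

For linear costs, (2) gives
$$T=2pK/s+\ell,\qquad D=Ks\ell/2. \tag{7}$$

For quadratic costs, every condition will compare $rU$ with $V$, where $U$ and $V$ are polynomials in $a$, $b$ and the speeds. The long polynomials of [6] arise when the radicals are cleared in the usual way, by multiplying by conjugates. A tilde denotes the substitution $b\mapsto-b$.

**Lemma 2.** *Suppose that $U,V>0$ and $U\tilde V=X+abY$, where $X$ and $Y$ are polynomials in $c_1,c_2$ and the speeds. Put*
$$N(U,V)=4p\,(U\tilde U)^2+8p\,XY-(V\tilde V)^2. \tag{8}$$
*If $N(U,V)<0$, then $rU<V$. If $N(U,V)>0$, then $rU>V$.*

*Proof.* We have $\tilde UV=X-abY$, so $(U\tilde V)^2-(\tilde UV)^2=4abXY$. Hence
$$N(U,V)=(r^2U^2-V^2)(r^2\tilde U^2+\tilde V^2),$$
and the second factor is nonnegative. ∎

Each polynomial $R$ in Theorems 1–5 below is the polynomial of the same name in [6]. We keep its terms grouped as in (8); multiplying out the brackets gives the form printed there.

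### 2.1 Model GR

After one step the state lies on the curve $q_2=R_2(q_1)$, so one eigenvalue is $0$. Substituting $\xi_2=d\,\xi_1/(n+d)$ into the first row of (3) gives the other:
$$1-\alpha(n-d)-\frac{\alpha d^2}{n+d}=1-h .$$
Thus $E$ is locally stable exactly when $h<2$.

**Theorem 1.** *In Model GR with quadratic costs, $E$ is locally stable if and only if $2Kar<3a+b$. In particular, it is locally stable if*
$$R^1_{GR}=64c_1^3c_2K^4-96c_1^2c_2K^2-(9c_1-c_2)^2<0 .$$

*Proof.* The first claim is $h<2$. For the second, apply Lemma 2 with $U=2Ka$ and $V=3a+b$. Here $U\tilde V=6Kc_1-2Kab$, so $N(U,V)=R^1_{GR}$. ∎

With linear costs, $h<2$ reads $K<4/s$, which is [6, Theorem 2]. The following comparison is in the spirit of Fisher [5] and contains [6, Proposition 1].

**Proposition 1.** *In Model GR, suppose that $c_1\ge4$ or $c_2>8/3$. Then the interval of stable speeds $K$ for linear costs is a proper subset of the one for quadratic costs.*

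*Proof.* Both intervals start at $0$. With $x=b/a$, the quadratic endpoint divided by the linear one is
$$\rho=\frac{(3a+b)s}{8ar}=a\,\frac{(3+x)(1+x^2)}{8\sqrt{2x}} .$$
We need $\rho>1$. First,
$$(3+x)(1+x^2)=(2+4x)+x^3+3\big(x-\tfrac12\big)^2+\tfrac14>2+4x\ge4\sqrt{2x},$$
so $\rho>a/2$. Second, $3+x\ge2\sqrt{3x}$ and $1+x^2\ge2x$, so $\rho\ge b\sqrt{3/8}$. ∎

### 2.2 Model GB

The Jacobian is (3) with $\ell=1$.

**Theorem 2.** *In Model GB with quadratic costs, $E$ is locally stable if and only if*
$$Kar\,(s+6ab)<(3a+b)(a+b)^2 .$$
*In particular, it is locally stable if $R^1_{GB}<0$, where*
$$\begin{aligned}R^1_{GB}={}&4c_1^3c_2(s^2-36p)^2K^4+8c_1^2c_2(3c_1^2-34p-c_2^2)(11c_1^2+22p-c_2^2)K^2\\&-(9c_1-c_2)^2(c_1-c_2)^4 .\end{aligned}$$

*Proof.* Since $2-d^2=(s+6ab)/(a+b)^2$, the stated inequality is (6). Write it as $rU<V$. Then
$$U\tilde V=Kc_1(3c_1^2-34p-c_2^2)+Kab\,(11c_1^2+22p-c_2^2),$$
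so $N(U,V)=R^1_{GB}$ and Lemma 2 applies. ∎

The linear case is due to Tramontana [10]. By (5) and (7), its conditions are $K(s^2-4p)<2s$ and $K(8p-s^2)<4s$. Together they read
$$K\max\{2s^2-8p,\ 8p-s^2\}<4s. \tag{9}$$

To compare the two cases, put
$$c_1^*=24\sqrt3\,\Big(\frac{12-5\sqrt3}{1+3\sqrt3}\Big)^2\approx12.08,\qquad c_2^*=8\sqrt3\,\Big(\frac{12-5\sqrt3}{3+\sqrt3}\Big)^2\approx6.90 .$$
From $1.732<\sqrt3<1.75$ we get $c_1^*<42(0.54)^2<13$ and $c_2^*<14(0.706)^2<7$. The next result therefore contains [6, Proposition 3].

**Proposition 2.** *In Model GB, suppose that $c_1>c_1^*$ or $c_2>c_2^*$. Then the interval of stable speeds $K$ for linear costs is a proper subset of the one for quadratic costs. Neither constant can be lowered.*

*Proof.* Let $x=b/a$ and $w=s/(2ab)=(x+1/x)/2$. By Theorem 2 and (9), the ratio $\rho$ of the quadratic endpoint to the linear one satisfies
$$8\rho^2=c_1\,x(3+x)^2\varphi^2=c_2\,\frac{(3+x)^2}{x}\,\varphi^2,\qquad \varphi=\frac{w+1}{w+3}\max\Big\{2w-\frac2w,\ \frac2w-w\Big\}.$$
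Put $y=\max\{x,1/x\}$, so that $w$ increases with $y$. The two entries of the maximum agree at $w=2/\sqrt3$, that is, at $y=\sqrt3$. There $\varphi$ equals $\varphi_0=1/(12-5\sqrt3)$. On the two sides of this point,
$$\varphi=\Big(1+\frac1w\Big)\frac{2-w^2}{w+3}\quad(y\le\sqrt3),\qquad \frac{\varphi}{y}=\frac{w+1}{w+3}\cdot\frac{y^2-1}{y^2}\cdot\frac{y^2-1}{y^2+1}\quad(y\ge\sqrt3).$$
The first is a product of positive decreasing functions of $y$, and the second is a product of positive increasing ones. Hence $\varphi\ge\varphi_0\max\{1,y/\sqrt3\}$, which gives
$$\frac{8\rho^2}{c_1\varphi_0^2}\ge\max\Big\{x(3+x)^2,\ \frac{(3+x)^2}{3x}\Big\},\qquad \frac{8\rho^2}{c_2\varphi_0^2}\ge\max\Big\{\frac{x(3+x)^2}{3},\ \frac{(3+x)^2}{x}\Big\}.$$

The function $x(3+x)^2$ is increasing, and $(3+x)^2/x=x+6+9/x$ is decreasing on $(0,3]$. So each maximum is smallest where its two entries agree, namely at $x=1/\sqrt3$ and at $x=\sqrt3$, respectively. Evaluating there gives
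$$\rho^2\ge c_1/c_1^*,\qquad \rho^2\ge c_2/c_2^* .$$
This proves the inclusion. Equality holds at $x=1/\sqrt3$ and at $x=\sqrt3$, respectively, so both constants are optimal. ∎

### 2.3 Model GL

By (1) and (4), the Jacobian is (3) with $\ell=(n+d)/(2q_2/q_1+n-1)$. Thus
$$\ell=\frac{b(3a+b)}{(a+b)(2a+b)}<1\quad(n=2),\qquad \ell=\frac{c_2}{s}\quad(n=1).$$

**Theorem 3.** *In Model GL with quadratic costs, $E$ is locally stable if and only if*
$$Kar\,(2a^2+5ab+b^2)<(a+b)(4a^2+3ab+b^2).$$
*In particular, it is locally stable if $R^1_{GL}<0$, where*
$$\begin{aligned}R^1_{GL}={}&4c_1^3c_2(4c_1^2-21p+c_2^2)^2K^4+8c_1^2c_2(8c_1^2-23p-c_2^2)(6c_1^2+11p-c_2^2)K^2\\&-(c_1-c_2)^2(16c_1^2-p+c_2^2)^2 .\end{aligned}$$

*Proof.* The stated inequality is (6), because
$$1-\frac{d^2}{4-2\ell}=\frac{(3a+b)(2a^2+5ab+b^2)}{2(a+b)(4a^2+3ab+b^2)} .$$
Write it as $rU<V$. Then
$$U\tilde V=Kc_1(8c_1^2-23p-c_2^2)+Kab\,(6c_1^2+11p-c_2^2),$$
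so $N(U,V)=R^1_{GL}$ and Lemma 2 applies. ∎

For linear costs, (5) and (7) give the conditions of Cavalli, Naimzada and Tramontana [2]:
$$K(c_2-3c_1)<2,\qquad Kc_2(7c_1-c_2)<8c_1+4c_2. \tag{10}$$
Large cost parameters do not guarantee enhancement in this model, as stated in [6, Proposition 5].

**Proposition 3.** *In Model GL, fix any $c_2>0$ and let $K=1/c_2$. For all sufficiently large $c_1$, the equilibrium is locally stable with linear costs but not with quadratic costs.*

*Proof.* Both inequalities in (10) hold. For quadratic costs, $h\to\infty$ as $c_1\to\infty$, whereas Lemma 1 requires $h<4$. ∎

### 2.4 Model GA

The Jacobian is (3) with $\ell=L$.

**Theorem 4.** *In Model GA with quadratic costs, $E$ is locally stable if and only if*
$$Kar\,[(3-2L)s+(10-4L)ab]<(2-L)(3a+b)(a+b)^2 .$$
*In particular, it is locally stable if $R^1_{GA}<0$, where*
$$\begin{aligned}R^1_{GA}={}&4c_1^3c_2\,[(3-2L)^2s^2-(10-4L)^2p]^2K^4+8c_1^2c_2(2-L)^2X_LY_LK^2\\&-(2-L)^4(9c_1-c_2)^2(c_1-c_2)^4,\\
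X_L={}&(9-6L)c_1^2+(12L-46)p+(5-6L)c_2^2,\\
Y_L={}&(9+2L)c_1^2+(26-4L)p+(2L-3)c_2^2 .\end{aligned}$$

*Proof.* The stated inequality is (6) with the denominators cleared. Write it as $rU<V$. Then $U\tilde V=K(2-L)(c_1X_L+abY_L)$, so $N(U,V)=R^1_{GA}$ and Lemma 2 applies. ∎

For linear costs, (5) and (7) give
$$KLs^2-4pK-2Ls<0,\qquad KLs^2-8pK-4Ls+8s>0 .$$
The left sides are the two polynomials of [6, Theorem 6], where the sign conditions are misprinted.

For quadratic costs and $c_1\ne c_2$, the bracket in (6) is less than $1$ and strictly decreasing in $\ell$. So the stable intervals of GL and GA lie strictly between those of GR and GB. For GL, this is the ordering that Li and Jiang [7] obtained by computer.

### 2.5 Model GG

By (4), the Jacobian is (3) with $\ell=(n+d)\beta$, where $\beta=K_2u/q_2$. Thus
$$T=\alpha(n-d)+\beta(n+d),\qquad D=n^2\alpha\beta .$$
Here $\beta=K_2br/(a+b)$ for $n=2$, and $\beta=K_2c_2$ for $n=1$. Put
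$$P=c_1K_1+c_2K_2,\qquad H=K_1+K_2,\qquad \kappa=K_1K_2,\qquad Z=s+2p\kappa .$$

**Theorem 5.** *In Model GG with quadratic costs, $E$ is locally stable if and only if*
$$8p\kappa<r\,(P+3abH)<2(Z+2ab).$$
*In particular, it is locally stable if $R^1_{GG}>0$ and $R^2_{GG}<0$, where*
$$\begin{aligned}R^1_{GG}&=(P^2-9pH^2)^2+384p^2\kappa^2PH-1024p^3\kappa^4,\\
R^2_{GG}&=p\,(P^2-9pH^2)^2+8p\,(PZ-6pH)(3HZ-2P)-4(Z^2-4p)^2 .\end{aligned}$$

*Proof.* Let $U=P+3abH$. Then $T=rU/(a+b)^2$ and $D=8p\kappa/(a+b)^2$, so the stated inequalities are (5).

For $V=8p\kappa$ we have $U\tilde V=8p\kappa P+24ab\,p\kappa H$, so $N(U,V)=4pR^1_{GG}$. For $V=2(Z+2ab)$ we have $U\tilde V=2(PZ-6pH)+2ab(3HZ-2P)$, so $N(U,V)=4R^2_{GG}$. Apply Lemma 2 to each. ∎

For linear costs, $T=2pH/s$ and $D=p\kappa$, so (5) reads
$$s\kappa-2H<0,\qquad ps\kappa-4pH+4s>0 .$$
The left sides are the two polynomials of [6, Theorem 8], where both inequalities are printed in the opposite direction.

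Propositions 6 and 7 of [6] assert enhancement whenever $K_1=K_2$. This is false without a restriction on the costs. Part (i) below gives the exact restriction, and part (ii) yields [6, Proposition 8].

**Proposition 4.** *Consider Model GG.*

*(i) If $K_1=K_2=K$, the interval of stable speeds is $(0,4/s)$ for linear costs and $(0,2/r)$ for quadratic costs. The first is a proper subset of the second exactly when $s>2r$. This holds if $c_1+c_2>4$ and fails if $c_1=c_2\le2$.*

*(ii) Fix any $c_2>0$ and let $K_1=1/(2c_2)$, $K_2=1/c_1$. For all sufficiently large $c_1$, the equilibrium is locally stable with linear costs but not with quadratic costs.*

*Proof.* (i) For $n=2$ put $k=Kr$. Then $T=k(2-d^2)$ and $D=k^2(1-d^2)$, so $I-J$ has the eigenvalues $k$ and $k(1-d^2)$. Stability therefore means $k<2$.

For $n=1$ put $k=Ks/2$. Then $T=2k(1-d^2)$ and $D=k^2(1-d^2)$. So $D<T$ means $k<2$, and in that case $T-D/2\le2k-k^2/2<2$.

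The last sentence of (i) follows from $r^2\le s$, with equality when $c_1=c_2$.

(ii) For linear costs, $D=1/2$ and $T=(c_1+2c_2)/s\in(1,2)$, so (5) holds. For quadratic costs, $\ell\to0$ and $h\to\infty$ as $c_1\to\infty$, so Lemma 1 excludes stability. ∎
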